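# Minimax estimation of velocity fields from unlinked particle data with location errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of an incompressible periodic velocity field from $N+1$ frames showing the same $n$ uniformly seeded tracers is studied. The field has Hölder smoothness $p\ge1$ in space and is Hölder continuous in time. The locations carry independent Gaussian errors of fixed variance, and the records are not linked from frame to frame. For $n$ at least a fixed power of $\log N$ we determine the order of the minimax $L_2$ risk at the frame times. It is $(\log n/\log^2(nN))^p$ if each record also contains a noisy velocity, and $(\min\{\log n,\log N\}/\log^2N)^p$ if only locations are recorded. In this range, and up to $n=N$, the rate gets worse as tracers are added. With locations only, a negative power of $\log N$ is a lower bound for every number of tracers.

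*AMS classification:* Primary 62G08; secondary 62C20, 62P30.

*Key words and phrases:* Errors in variables, minimax rate, particle tracking velocimetry, permutation mixtures.

## 1 Introduction

Particle tracking velocimetry recovers a flow from pictures of tracer particles. Kohler and Krzyżak (2010) fit a smoothing spline to the locations and velocities in each frame and average the fits over time. They prove consistency for the regression function as the number $n$ of tracers per frame and the number $N$ of frames grow. Their main example has $n$ between a power of $\log N$ and a power of $N$. They allow arbitrary dependence between frames, and they point out that the locations are measured with error and that complete trajectories are unavailable.

In this article we ask how well any method can estimate the velocity field itself from such data. We assume that the field is periodic, incompressible and $p$-smooth in space with $p\ge1$, that the seeding is uniform, and that the location errors are Gaussian with fixed variance. If $n$ lies between a sufficiently large power of $\log N$ and any power of $N$, the minimax risk is of order
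$$\left(\frac{\log n}{\log^2N}\right)^p,$$
whether or not noisy velocities are recorded. This rate increases with $n$. For the smallest $n$ in this range it is almost the square of the rate $(\log N)^{-p}$, which cannot be beaten when the frames are independent. So the dependence created by seeing the same tracers repeatedly is a source of information, and dense seeding destroys its advantage. We also find the rate for all larger $n$.

Fan and Truong (1993) established the logarithmic rate for regression with Gaussian errors in the variables and independent observations. Yi, Balakrishnan and Mena (2026) give minimax rates for velocity fields from exact positions, observed in independent snapshots or along complete trajectories. Li, Cheng and Wong (2026) treat unlabelled snapshots of the same particles. Both papers estimate a gradient field determined by the change of the distribution of the particles, which in our setting does not change. Unlinked pairs of samples go back to DeGroot, Feder and Goel (1971); see Bai and Hsing (2005) and, for independent batches, Bi, Schmitzer and Stier (2026).

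The work closest to our lower bound is Han and Niles-Weed (2024). They compare a randomly permuted sample with an i.i.d. sample, or with a permuted sample in which one component is changed. From them we take the use of permanents, complex Gaussian variables and the inequality of arithmetic and geometric means. Our Lemma 1 compares two configurations which may differ in every point, with a bound small enough to be summed over all frames. Lemma 2 uses the standard combination of Stein's method and integration by parts (cf. Meckes (2009), Nourdin and Peccati (2012)). Our estimates use symmetric functions of unlabelled measurements (cf. Kamen (1992)), cumulants to gain resolution (cf. Dertinger et al. (2009)), and local least squares for a transport equation (cf. Lucas and Kanade (1981)).

## 2 Definition of the estimates

Let $d\ge2$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over tori refer to the uniform probability measure, $\|\cdot\|_2$ is the $L_2$ norm, and $|\cdot|$ is the Euclidean norm. A field $v:[0,1]\times\mathbb T^d\to\mathbb R^d$ moves $n$ tracers according to $\dot X_j(t)=v(t,X_j(t))$. The points $X_1(0),\dots,X_n(0)$ are independent and uniform. At the times $t_k=k/N$ $(k=0,\dots,N)$ set
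$$W_{jk}=X_j(t_k)+\sigma Z_{jk}\pmod{2\pi},\qquad Y_{jk}=v(t_k,X_j(t_k))+\tau Z'_{jk}.$$
Here $\sigma,\tau>0$ are fixed and known, and all $Z_{jk},Z'_{jk}$ are standard normal vectors, independent of each other and of the tracers.

In **Model I** the $k$th frame is the unordered collection of the pairs $(W_{jk},Y_{jk})$. In **Model II** it is the unordered collection of the $W_{jk}$. Equivalently, each frame is listed in its own independent, uniformly random order.

The constants $p,q,C$ describe the smoothness of $v$ and are introduced in Section 3. Fix a frame time $t$. We first estimate, for $\xi\in\mathbb Z^d$ with $|\xi|_\infty\le m$,
$$S_t(\xi)=\frac1{\sqrt n}\sum_{j=1}^ne^{i\xi\cdot X_j(t)}\quad\text{and, in Model I,}\quad V_t(\xi)=\frac1n\sum_{j=1}^nv(t,X_j(t))e^{i\xi\cdot X_j(t)}.$$
Set $J=\lfloor c_1\log N/\log n\rfloor$ and $\rho=\lceil\sqrt{\log n}\,\rceil$, where $c_1>0$ is a small constant chosen in Section 5.

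*The case $J\ge1$.* Let $m=J\rho$ and write $\xi=\xi_1+\dots+\xi_J$ with integer vectors $|\xi_s|_\infty\le\rho$. Put $u_{sj}=e^{i\xi_s\cdot X_j(t)}$. When a component of $V_t$ is estimated, multiply $u_{1j}$ by that component of $v(t,X_j(t))$. For $I\subseteq\{1,\dots,J\}$ let
$$M_I(t)=\sum_{j:I\to\{1,\dots,n\}\text{ injective}}\ \prod_{s\in I}u_{s,j(s)}.$$
Comparing the coefficients of $x_1\cdots x_J$ in $\log\prod_j(1+\sum_sx_su_{sj})=\sum_j\log(1+\sum_sx_su_{sj})$ gives
$$\sum_{j=1}^n\prod_{s=1}^Ju_{sj}=\sum_\pi(-1)^{J-|\pi|}\frac{(|\pi|-1)!}{(J-1)!}\prod_{I\in\pi}M_I(t),\tag1$$
where $\pi$ runs over the partitions of $\{1,\dots,J\}$.

In $M_I$ replace $e^{i\xi_s\cdot X_j(t)}$ by $e^{\sigma^2|\xi_s|^2/2}e^{i\xi_s\cdot W_{jk}}$ and the velocity by $Y_{jk}$. The result does not depend on the order of frame $k$. Average it over the $\lceil\sqrt N\rceil$ frames nearest to $t$, and project the average onto the complex disc of radius $(1+C)n^{|I|}$. Substituting these values $\hat M_I$ in (1) and normalizing defines $\hat S_t(\xi)$ and $\hat V_t(\xi)$.

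*The case $J=0$.* In Model I let $m=\lfloor\sqrt{\log n/(2d\sigma^2)}\rfloor$ and $\hat V_t(\xi)=n^{-1}e^{\sigma^2|\xi|^2/2}\sum_jY_{jk}e^{i\xi\cdot W_{jk}}$, where $t_k=t$. In Model II let $m=\lfloor\sqrt{\log N/(4d\sigma^2)}\rfloor$, and let $\hat S_t(\xi)$ be the average of $n^{-1/2}e^{\sigma^2|\xi|^2/2}\sum_je^{i\xi\cdot W_{jk}}$ over the $\lceil\sqrt N\rceil$ frames nearest to $t$.

The estimate in Model I is
$$\hat v_I(x)=\operatorname{Re}\sum_{|\xi|_\infty\le m}\hat V_t(\xi)e^{-i\xi\cdot x}.$$

In Model II we estimate $\dot S_t(\xi)$ by $(\hat S_{t'}(\xi)-\hat S_t(\xi))/(t'-t)$, where $t'$ is a frame time with $|t'-t|=\lceil N^{1-q/16}/4\rceil/N$. Write $G(\psi)=n^{-1/2}\sum_j\psi(X_j(t))$. For a real trigonometric polynomial $\psi$ of degree at most $m$ in each variable, linearity (and taking real parts) now gives estimates of $G(\psi)$ and of
$$\tfrac{d}{dt}G(\psi)=G(v(t,\cdot)\cdot\nabla\psi).$$

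We define $\hat v_{II}(0)$; other points are treated by translation. Let $D_0$ be the dimension of the space of polynomial vector fields of degree less than $p$. Set $k_0=\lceil p\rceil+2$, $K_0=2D_0+5$, $\mu=\lfloor m/(7k_0K_0)\rfloor$, and
$$\chi(x)=\mu^{d/2}\prod_{s=1}^d\Big(\frac1{2\mu+1}\sum_{|h|\le\mu}e^{ihx_s}\Big)^{k_0},\qquad\psi_l(x)=\frac{\chi(x)}\mu\sum_{s=1}^d\cos(5k_0l\mu x_s),$$
$$u_\theta(x)=\sum_{|\alpha|<p}\theta_\alpha\prod_{s=1}^d(\mu\sin x_s)^{\alpha_s}\qquad(\theta_\alpha\in\mathbb R^d,\ \theta\in\mathbb R^{D_0}).$$
Define a matrix $A$ and a vector $b$ by
$$(A\theta)_l=G(u_\theta\cdot\nabla\psi_l),\qquad b_l=G(v(t,\cdot)\cdot\nabla\psi_l)\qquad(l=1,\dots,K_0),$$
and let $\hat A,\hat b$ be their estimates. Let $\hat\theta$ be the minimizer of least norm of $|\hat b-\hat A\theta|$ over $|\theta|\le c_2$, where $c_2$ is a large constant. Set $\hat v_{II}(0)=\hat\theta_0$.

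If $m=0$ in Model I or $\mu=0$ in Model II, the estimate is zero.

## 3 Main theoretical results

Fix $p\ge1$, $q\in(0,1]$ and $C>0$. Let $\mathcal V$ be the class of fields with the following properties.

(A1) $\operatorname{div}v(t,\cdot)=0$ for all $t$.

(A2) For all $t$, the spatial derivatives of order less than $p$ of all components of $v(t,\cdot)$, including order zero, are bounded by $C$. Those of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $C$.

(A3) $|v(t,x)-v(s,x)|\le C|t-s|^q$ for all $s,t,x$.

**Remark 1.** These fields are Lipschitz in space and their flows preserve volume. Hence $X_1(t),\dots,X_n(t)$ are independent and uniform at every time $t$.

For a frame time $t$ let
$$R_I(n,N)=\inf_{\hat v}\sup_{v\in\mathcal V}\mathbf E\|\hat v-v(t,\cdot)\|_2^2,$$
where the infimum is over all estimates in Model I. Define $R_{II}$ likewise. The constants implied by $\asymp$ and the generic positive constants $c,c'$ depend only on $d,p,q,C,\sigma,\tau$. Set $\gamma=4d+8p+13$.

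**Theorem 1** *Let $n,N\ge2$ and $n\ge(\log N)^\gamma$. Then*
$$R_I(n,N)\asymp\left(\frac{\log n}{\log^2(nN)}\right)^p,$$
*and $\hat v_I$ attains this rate.*

**Theorem 2** *Let $n,N\ge2$ and $n\ge(\log N)^\gamma$. Then*
$$R_{II}(n,N)\asymp\left(\frac{\min\{\log n,\log N\}}{\log^2N}\right)^p,$$
*and $\hat v_{II}$ attains this rate.*

**Corollary 1** *For all $n\ge1$ and $N\ge2$ we have $R_{II}(n,N)\ge c(\log N)^{-2p\gamma/d}$. In particular, no number of tracers gives uniform consistency from a fixed number of frames.*

**Remark 2.** In both models the rate is $(\log\log N/\log^2N)^p$ for $n=\lceil(\log N)^\gamma\rceil$ and $(\log N)^{-p}$ for $n=N$. Surplus tracers cannot be discarded, since without links one cannot discard the same ones in every frame.

**Remark 3.** For large $n$ the lower bounds use only two steady shear flows, both of which solve the Euler equations. The lower bounds hold at every $t\in[0,1]$. Between frame times, (A3) adds $cN^{-2q}$ to the upper bounds. We have not optimized $\gamma$, and we do not determine the exact order for $n<(\log N)^\gamma$.

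## 4 Application to tracking data

In Model I each frame is an i.i.d. sample with uniform design, so the consistency theorem of Kohler and Krzyżak (2010) applies. Its limit $\mathbf E\{Y\mid W=x\}$ is the convolution of $v(t,\cdot)$ with the error density. Theorem 1 gives the price of removing this blur.

In their experiment the velocities come from tracks of about 20 frames. Part (a) below shows that correct tracks of bounded length cannot beat the rate of Theorem 1. Part (b) shows that the gain over the Fan–Truong rate requires dependence between the frames.

**Proposition 1** *Let $n,N\ge2$.*

*(a) Modify Model II by splitting the frames into consecutive blocks of at most $\ell$ frames and revealing the correct links within each block. If $n\ge(\log N)^\gamma$, the minimax risk is at least $c_\ell(\log n/\log^2(nN))^p$, where $c_\ell>0$ depends also on $\ell$.*

*(b) Modify Model I by using new independent tracers in each frame. Then the minimax risk is at least $c(\log(nN))^{-p}$.*

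All these results keep $\sigma$ fixed. They describe dense seeding, where the location error is large compared with the distance between tracers. They make no numerical claim about experiments with well separated tracers.

## 5 Proofs

Three lemmas are needed. For points $z=(z_1,\dots,z_n)$ in a torus write $S_z(\omega)=n^{-1/2}\sum_je^{i\omega\cdot z_j}$.

Let $r\in\{0,1/e\}$, with $0^0=1$. For $\omega=(\xi,l)\in\mathbb Z^d\times\mathbb Z$ and $u\in\mathbb T^{d+1}$ put
$$w(\omega)=e^{-\sigma^2|\xi|^2/4}r^{|l|},\qquad g(u)=\sum_\omega w(\omega)^2e^{i\omega\cdot u}.$$
For $z\in(\mathbb T^{d+1})^n$ set
$$f_z(u_1,\dots,u_n)=\frac1{n!}\sum_\pi\prod_{j=1}^ng(u_j-z_{\pi(j)}),\qquad B(z)=\sum_{\omega\ne0}w(\omega)|S_z(\omega)|^2,$$
where $\pi$ runs over all permutations.

**Lemma 1** *For each $B_0>0$ there are $n_0,c,c'>0$, depending only on $B_0,d,\sigma$, with the following property. If $n\ge n_0$, $B(z),B(z')\le B_0$ and $0<y\le\frac\sigma2\sqrt{\log n}$, then*
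$$\|f_z-f_{z'}\|_2\le c\,\Delta(z,z')+ce^{-c'\sqrt n},$$
*where*
$$\Delta(z,z')=e^{y^2/\sigma^2}\sum_{\omega\ne0}e^{-y|\xi|}r^{|l|}|S_z(\omega)-S_{z'}(\omega)|.$$

**Proof.** *First step: a Gaussian representation.* Let $\zeta_\omega$ be independent standard complex normal variables and $F(x)=\sum_{\omega\ne0}w(\omega)^2\zeta_\omega e^{i\omega\cdot x}$. The field $\zeta_0+F$ has covariance $\langle g(\cdot-x),g(\cdot-x')\rangle$. By Wick's formula,
$$\mathbf E\prod_j(\zeta_0+F(z_j))\overline{(\zeta_0+F(z_j'))}=\sum_\pi\prod_j\langle g(\cdot-z_j),g(\cdot-z'_{\pi(j)})\rangle=n!\,\langle f_z,f_{z'}\rangle.$$
The variable $|\zeta_0|^2$ is standard exponential, and the law of $F$ is invariant under multiplication by complex numbers of modulus one. Hence, with $H_z(s)=\prod_j(1+F(z_j)/\sqrt s)$,
$$\|f_z-f_{z'}\|_2^2=\int_0^\infty\mathbf E|H_z(s)-H_{z'}(s)|^2\,\frac{s^ne^{-s}}{n!}\,ds.\tag2$$

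*Second step: exponential moments.* Put $U_z=n^{-1/2}\sum_jF(z_j)$ and $Q_z=n^{-1}\sum_j|F(z_j)|^2$. The variable $U_z$ is centered normal with variance at most $B_0$. The variable $Q_z$ is a nonnegative Hermitian form in $(\zeta_\omega)_{\omega\ne0}$, whose matrix $\Sigma$ has entries $w(\omega)^2w(\omega')^2S_z(\omega-\omega')/\sqrt n$.

The trace of $\Sigma$ is $\sum_{\omega\neq0}w(\omega)^4\le c$, and its diagonal entries are at most $\lambda_0=\max\{e^{-\sigma^2},e^{-4}\}<1$. Since $w(\omega)^2w(\omega')^2\le\min\{w(\omega)^2,w(\omega-\omega')\}$, its off-diagonal part has squared Hilbert–Schmidt norm at most $cB_0/n$.

Fix $\epsilon\in(0,1/10)$ with $(1+4\epsilon)\lambda_0<1$. For large $n$ it follows that
$$\mathbf Ee^{(1+4\epsilon)Q_z}=\det(\mathrm{Id}-(1+4\epsilon)\Sigma)^{-1}\le c.$$
Hölder's inequality gives
$$\mathbf E\exp\big((1+3\epsilon)Q_z+4|U_z|\big)\le c.\tag3$$
By the inequality of arithmetic and geometric means,
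$$s^n|H_z(s)|^2\le\big(s+2\sqrt{s/n}\,|U_z|+Q_z\big)^n.\tag4$$
Both bounds also hold for $z'$.

*Third step: $s\le(1-\epsilon)n$.* From $x^n/n!\le(1+\epsilon)^{-n}e^{(1+\epsilon)x}$, (3) and (4) we get
$$\frac{s^ne^{-s}}{n!}\mathbf E|H_z(s)|^2\le c(1+\epsilon)^{-n}e^{\epsilon(1-\epsilon)n}\le ce^{-\epsilon^2n/2}.$$
So this range contributes at most $cne^{-\epsilon^2n/2}$ to (2).

*Fourth step: $s>(1-\epsilon)n$.* Now (4) gives
$$|H_z(s)|^2\le E_z:=\exp\big(3|U_z|+Q_z/(1-\epsilon)\big),$$
and $\mathbf EE_z^{1+\epsilon}\le c$ by (3). Let $Z=\sum_{\omega\ne0}w(\omega)|\zeta_\omega|$. By Jensen's inequality, $\mathbf Ee^{c'Z^2}\le2$ for a suitable $c'$.

Consider the complex tube in which the imaginary part of the first $d$ variables has norm at most $y$ and that of the last variable has modulus at most $1$. There
$$|F|\le e^{y^2/\sigma^2}Z\le n^{1/4}Z.$$
On the event $Z\le n^{1/4}/3$, the function $h=\log(1+F/\sqrt s)$ is therefore analytic in the tube and bounded by $3n^{-1/2}e^{y^2/\sigma^2}Z$. Shifting the contour bounds its Fourier coefficients by
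$$|\hat h(\omega)|\le3n^{-1/2}e^{y^2/\sigma^2}Z\,e^{-y|\xi|}r^{|l|}.$$
(For $r=0$, $h$ does not depend on the last variable.) Thus
$$\Big|\sum_jh(z_j)-\sum_jh(z_j')\Big|\le3Z\Delta(z,z').$$
Since $|e^a-e^{a'}|\le|a-a'|\max\{|e^a|,|e^{a'}|\}$, we obtain
$$|H_z(s)-H_{z'}(s)|^2\le\big(9Z^2\Delta(z,z')^2+2\cdot1_{\{Z>n^{1/4}/3\}}\big)(E_z+E_{z'}).$$
By Hölder's inequality the expectation is at most $c\Delta(z,z')^2+ce^{-c'\sqrt n}$. The weight in (2) is a probability density, so the lemma follows. □

**Lemma 2** *Let $\Omega=-\Omega\subset\mathbb Z^d\setminus\{0\}$ have $D$ elements, all of norm at most $R$. Let $a_1,\dots,a_n$ be independent and uniform on $\mathbb T^d$. Let $\zeta_\xi$ $(\xi\in\Omega)$ be standard complex normal variables, independent except that $\zeta_{-\xi}=\overline{\zeta_\xi}$. Then the total variation distance between $(S_a(\xi))_{\xi\in\Omega}$ and $(\zeta_\xi)_{\xi\in\Omega}$ is at most $cD^2R^4/\sqrt n$.*

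**Proof.** Let $f_1,\dots,f_D$ be the functions $\sqrt2\cos(\xi\cdot x)$ and $\sqrt2\sin(\xi\cdot x)$, taking one $\xi$ from each pair $\pm\xi$. We compare $S=n^{-1/2}\sum_jf(a_j)$ with a standard normal vector $Z$ in $\mathbb R^D$. Gradients of random variables are taken on $(\mathbb T^d)^n$.

The Laplacian of $S$ is $-\Lambda S$, where $\Lambda\ge\mathrm{Id}$ is diagonal with entries $|\xi|^2$. The matrix $\Gamma=(\nabla S_\alpha\cdot\nabla S_\beta)$ is an average of $n$ independent matrices with mean $\Lambda$, so
$$\mathbf E\|\Gamma-\Lambda\|_{HS}^2\le4D^2R^4/n.\tag5$$
Let $\eta=\eta_0(\|\Gamma-\Lambda\|_{HS})$, where $\eta_0:[0,\infty)\to[0,1]$ is smooth, equals $1$ on $[0,1/4]$ and vanishes on $[1/2,\infty)$. Set $\Psi=\eta\Gamma^{-1}$, extended by zero. Then $\|\Psi\|_{op}\le2$, and $\Gamma\mapsto\Psi$ is Lipschitz from the Hilbert–Schmidt norm to the operator norm with an absolute constant.

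Each entry of $\nabla S_\beta\cdot\nabla\Gamma$ is bounded by $6R^4/\sqrt n$. Hence the vector $\varrho$ with $\varrho_\alpha=\sum_\beta\nabla S_\beta\cdot\nabla\Psi_{\alpha\beta}$ satisfies $|\varrho|\le cD^2R^4/\sqrt n$.

For smooth $H:\mathbb R^D\to\mathbb R^D$ we have $\eta\operatorname{div}H(S)=\sum_{\alpha,\beta}\Psi_{\alpha\beta}\nabla S_\beta\cdot\nabla(H_\alpha(S))$. Integration by parts yields
$$\mathbf E\,\eta\{\operatorname{div}H(S)-S\cdot H(S)\}=\mathbf E\,H(S)\cdot\{\Psi(\Lambda-\Gamma)S-\varrho\}.$$
Let $\phi$ be smooth with compact support and $|\phi|\le1$. Take $H=-\int_0^\infty\nabla P_s\phi\,ds$, where $P_s$ is the Ornstein–Uhlenbeck semigroup. Then $\operatorname{div}H(x)-x\cdot H(x)=\phi(x)-\mathbf E\phi(Z)$, and Mehler's formula gives $|H|\le\sqrt{\pi/2}$. Consequently
$$|\mathbf E\phi(S)-\mathbf E\phi(Z)|\le2\mathbf P\{\eta\ne1\}+c\,\mathbf E\{\|\Gamma-\Lambda\|_{HS}|S|+|\varrho|\}.$$
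The assertion follows from (5) and $\mathbf E|S|^2=D$. □

**Lemma 3** *For all $n\ge1$ the minimax risk over $\mathcal V$ is at least $cn^{-2p/d}$, even if the trajectories are observed exactly.*

**Proof.** Divide the torus into $h^d$ equal cubes, where $h=\lceil(2n)^{1/d}\rceil$. Fix a nonzero smooth divergence-free field with compact support in an open cube. Place a rescaled copy of amplitude $ch^{-p}$ in each cube, with independent random signs. For small $c$ the resulting steady field belongs to $\mathcal V$, and its flow leaves every cube invariant. Each cube contains no tracer with probability at least $1/2$, and on this event its sign is independent of the trajectories. So the Bayes risk is at least $c'h^{-2p}$. □

**Proof of the lower bounds in Theorems 1 and 2.** In Model I put $r=1/e$ and $\bar n=n$. In Model II put $r=0$ and $\bar n=1$. Let
$$L=\log(\bar nN),\qquad y=\tfrac\sigma2\min\{\log n,L\}^{1/2}.$$
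Both theorems assert the rate $(y/L)^{2p}$. By Lemma 3 we may assume that $n$ is large.

*First step: two fields.* For a constant $K\ge4$ chosen below, set
$$m=\lceil KL/y\rceil,\qquad M=\lceil KL\rceil,\qquad\kappa=2m+1,\qquad v_\pm(t,x)=\pm\delta\cos(\kappa x_1)e_2.$$
Here $\delta=c\kappa^{-p}$, with $c$ so small that $v_\pm\in\mathcal V$, $\delta\le1/\kappa$ and $\delta\le\tau/30$.

For a tracer starting at $a_j$, let $\varphi_j=\kappa a_{j1}$ under $v_+$ and $\varphi_j=\kappa a_{j1}+\pi$ under $v_-$. Under both fields its velocity is $\delta\cos(\varphi_j)e_2$. We describe the tracer by
$$z_j(t)=\big(a_j+t\delta\cos(\varphi_j)e_2,\ \varphi_j\big)\in\mathbb T^{d+1}.$$

*Second step: reduction to $f_z$.* We claim that the laws of a frame given two configurations $z,z'$ are at total variation distance at most $\|f_z-f_{z'}\|_2$. In Model II this is immediate, because $f_z$ is the density of the frame with an independent uniform coordinate added to each record.

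In Model I only the second velocity component depends on $\varphi$. After division by $\tau$ its law is $\mathcal N(\vartheta\cos\varphi,1)$, where $\vartheta=\delta/\tau\le1/30$. Let $\nu$ be the mixture of these laws over uniform $\varphi$, and write their $\nu$-densities as $\sum_l\lambda_le^{il\varphi}$ with $\lambda_l\in L_2(\nu)$. Then $\lambda_0=1$ and $\int\lambda_l\,d\nu=0$ for $l\ne0$.

The density relative to $\mathcal N(0,1)$ is $\sum_k(\vartheta\cos\varphi)^k\mathrm{He}_k/k!$, where the Hermite polynomials are orthogonal with squared norms $k!$. Only the terms with $k\ge|l|$ contribute to its $l$th Fourier coefficient. Moreover, $d\nu/d\mathcal N(0,1)\ge e^{-\vartheta^2/4}$ by Jensen's inequality. Therefore
$$\|\lambda_l\|^2_{L_2(\nu)}\le e^{\vartheta^2/4}\sum_{k\ge|l|}\frac{\vartheta^{2k}}{k!}\le4\vartheta^{2|l|}.\tag6$$
Define $T:L_2(\mathbb T)\to L_2(\nu)$ by $Te^{-il\cdot}=e^{2|l|}\lambda_l$. It preserves constants. It maps functions of mean zero to functions of mean zero, with squared norm at most $\sum_{l\ne0}4(e^2\vartheta)^{2|l|}<1$. So $T$ is a contraction.

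Now $T$ maps $\sum_le^{-2|l|}e^{il(\cdot-\varphi)}$ to $\sum_l\lambda_le^{il\varphi}$. Hence the contraction $(\mathrm{Id}\otimes T)^{\otimes n}$ maps $f_z$ to the density of the frame relative to $(dx\otimes\nu)^{\otimes n}$. The claim follows from the Cauchy–Schwarz inequality.

*Third step: a bound for $B(z(t))$.* The mean of $e^{i\omega\cdot z_j(t)}$ vanishes for all $t$ unless $\omega=(-l\kappa e_1,l)$. These exceptional frequencies contribute at most
$$n\sum_{l\ne0}e^{-\sigma^2\kappa^2l^2/4}r^{|l|}\le2$$
to $B(z(t))$. Indeed, the sum is zero in Model II, and in Model I we have $\sigma^2\kappa^2/4\ge\sigma^2m^2\ge4K^2L\ge\log n$.

For every other $\omega\ne0$, both $S_{z(t)}(\omega)$ and its time derivative are normalized sums of independent centered variables. Their second moments are at most $1$ and $|\xi|^2$. So $\mathbf E\sup_t|S_{z(t)}(\omega)|^2\le2+2|\xi|^2$. By Markov's inequality there is a constant $B_0$, independent of $K$, such that under either field
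$$\mathbf P\{\sup_tB(z(t))>B_0\}\le1/20.\tag7$$

*Fourth step: a coupling.* Let
$$\Omega=\{\xi+h\kappa e_1:|\xi|_\infty\le m,\ |h|\le2M\}\setminus\{0\}.$$
Since $\kappa=2m+1$, the representation of each element is unique. Multiplying $\zeta_{\xi+h\kappa e_1}$ by $(-1)^h$ preserves the Gaussian law in Lemma 2.

We have $D\le c_KL^{d+1}$ and $R\le c_KL^2$. So two uniform samples $a,a'$ can be coupled in such a way that the event
$$\mathcal E=\{S_a(\xi+h\kappa e_1)=(-1)^hS_{a'}(\xi+h\kappa e_1)\text{ for all }|\xi|_\infty\le m,\ |h|\le2M\}$$
satisfies
$$\mathbf P(\mathcal E^c)\le c_KL^{2d+10}/\sqrt n.$$
This tends to zero as $n\to\infty$, because $L\le\log n+n^{1/\gamma}$ and $\gamma\ge4d+21$.

Construct $z(t)$ from $a$ and $v_+$, and $z'(t)$ from $a'$ and $v_-$. For $|\xi|_\infty\le m$ expand $e^{it\delta\xi_2\cos\varphi}=\sum_h\beta_he^{ih\varphi}$. Since $|t\delta\xi_2|\le1$, a contour shift gives $|\beta_h|\le e^{2-|h|}$. We have
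$$S_{z(t)}(\xi,l)=\sum_h\beta_hS_a(\xi+(l+h)\kappa e_1),$$
$$S_{z'(t)}(\xi,l)=\sum_h\beta_h(-1)^{l+h}S_{a'}(\xi+(l+h)\kappa e_1).$$
On $\mathcal E$ the terms with $|h|\le M$ agree whenever $|l|\le M$.

In $\Delta(z(t),z'(t))$ there remain the terms with $|h|>M$, and the coefficients $S_{z(t)}(\xi,l)$, $S_{z'(t)}(\xi,l)$ with $|\xi|_\infty>m$ or $|l|>M$. Each normalized sum occurring in them has mean modulus at most $\sqrt{\bar n}$. In Model I this is trivial. In Model II only $l=0$ counts, and each such sum is a nonzero Fourier coefficient of a uniform sample.

Using $y\ge\frac\sigma2\sqrt{\log2}$ and $y^2/\sigma^2\le L/4$, we get
$$\mathbf E\{\Delta(z(t),z'(t))1_{\mathcal E}\}\le ce^{L/4}\sqrt{\bar n}\,(e^{-M}+e^{-ym/2})\le ce^{(1-K/2)L},\tag8$$
where $c$ does not depend on $K$.

*Fifth step: conclusion.* Given the initial points, the $N+1\le2e^L$ frames are independent. By convexity, the second step, Lemma 1, (7) and (8), the laws of all data under $v_+$ and $v_-$ are at total variation distance at most
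$$\mathbf P(\mathcal E^c)+\tfrac1{10}+ce^{(2-K/2)L}+cNe^{-c'\sqrt n}.$$
Since $L\ge\log2$, we can fix $K$ so that the third term is at most $1/10$. Since $\log N\le n^{1/\gamma}$, the total is at most $1/2$ for large $n$. Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2) now gives a risk of at least
$$c\|v_+-v_-\|_2^2=2c\delta^2\ge c'(y/L)^{2p}.\qquad\square$$

**Proof of the upper bounds in Theorems 1 and 2.** From here on $m$ is as in Section 2. If the estimate is zero by convention, the asserted rate is bounded away from zero and there is nothing to prove.

*First step: the error in (1).* Let $J\ge1$ and $c_1\le1/2$, so that $J\le\log N\le n$. Given the trajectories, the statistics from different frames are independent. They have means $M_I(t_k)$ and root mean squares at most $cn^{|I|}e^{\sigma^2d\rho^2J/2}$.

The frames used lie within $N^{-1/2}$ of $t$. So (A2) and (A3) give $|M_I(t_k)-M_I(t)|\le cn^{|I|}J\rho N^{-q/2}$. Projection onto the disc does not increase the error, hence
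$$(\mathbf E|\hat M_I-M_I(t)|^2)^{1/2}\le cn^{|I|}\big(e^{\sigma^2d\rho^2J/2}N^{-1/4}+J\rho N^{-q/2}\big).$$
There are at most $J^J\le n^J$ partitions in (1), and their coefficients have modulus at most one. Both $\hat M_I$ and $M_I(t)$ are bounded by $(1+C)n^{|I|}$, and $\rho^2\le c\log n$. Telescoping the products bounds the root mean squared error in (1) by $n^{c_3J}N^{-q/4}$, where $c_3$ does not depend on $c_1$.

With $c_1=\min\{1/2,q/(8c_3)\}$, the root mean squared errors of $\hat S_t(\xi)$ and $\hat V_t(\xi)$ are therefore at most $cN^{-q/8}$. In this case $m\asymp\log N/\sqrt{\log n}$ and $\log n\le\log N$.

*Second step: Theorem 1.* The mean of $V_t(\xi)$ is $\int v(t,x)e^{i\xi\cdot x}dx$, and its variance is at most $c/n$. By Jackson's theorem, truncating the Fourier series of $v(t,\cdot)$ causes a squared $L_2$ error of at most $cm^{-2p}$. For $J\ge1$ the risk is thus at most
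$$cm^{-2p}+cm^d(n^{-1}+N^{-q/4})\le c'm^{-2p},$$
since $m\le c\log N$ and $\gamma\ge d+2p$.

For $J=0$ we have $\log(nN)\asymp\log n$ and $m\asymp\sqrt{\log n}$. The estimate $\hat V_t(\xi)$ is unbiased for the Fourier coefficient, with variance at most $ce^{\sigma^2dm^2}/n\le c/\sqrt n$. The risk is again at most $cm^{-2p}$. This proves Theorem 1.

*Third step: the coefficients in Model II.* For $\xi\ne0$, the increments of $S_t(\xi)$ and $\dot S_t(\xi)$ are normalized sums of independent centered variables, by Remark 1. Hence
$$\mathbf E|S_s(\xi)-S_t(\xi)|^2\le cm^2|s-t|^2,\qquad\mathbf E|\dot S_s(\xi)-\dot S_t(\xi)|^2\le cm^4|s-t|^{2q}.$$
For $J=0$, the conditional variance of $\hat S_t(\xi)$ given the trajectories is at most $e^{\sigma^2dm^2}/\sqrt N\le N^{-1/4}$. So for every $J$ the root mean squared error of $\hat S_t(\xi)$ is at most $cN^{-q/8}$, and
$$m\asymp\log N/\min\{\log n,\log N\}^{1/2}.$$
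Since $|t'-t|\asymp N^{-q/16}$, the difference quotient estimates $\dot S_t(\xi)$ with root mean squared error at most $cm^2N^{-q^2/16}$. It remains to show that $\mathbf E|\hat v_{II}(0)-v(t,0)|^2\le cm^{-2p}$.

*Fourth step: the test functions.* Note that $\mu\asymp m$. For $x\in[-\pi,\pi]^d$, the usual bounds for the Dirichlet kernel give
$$|\psi_l(x)|+|\nabla\psi_l(x)|\le c\mu^{d/2}\prod_s(1+\mu|x_s|)^{-p-1}.\tag9$$
Also $\chi(x)\ge c\mu^{d/2}$ for $|x|_\infty\le1/\mu$.

The frequencies of $u_\theta\cdot\nabla\psi_l$ lie in the cubes $\pm5k_0l\mu e_s+[-2k_0\mu,2k_0\mu]^d$, $s=1,\dots,d$. These cubes are disjoint for all $l$ and $s$, avoid zero, and lie in $[-m,m]^d$. By orthogonality,
$$\|u_\theta\cdot\nabla\psi_l\|_2^2=\frac d{2\mu^2}\|u_\theta\cdot\nabla\chi\|_2^2+\frac{25k_0^2l^2}2\|u_\theta\chi\|_2^2\asymp|\theta|^2.\tag{10}$$
The upper estimate follows from (9). For the lower estimate, restrict the last integral to $|x|_\infty\le1/\mu$, substitute $\mu\sin x_s$ for $x_s$, and use the equivalence of norms on polynomials. The third step now gives
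$$\mathbf E\{|\hat b-b|^2+\|\hat A-A\|_{op}^2\}\le cm^{d+4}N^{-q^2/8}.\tag{11}$$

By Taylor's formula in the variables $\sin x_s$, there is a $\theta^*$ with $\theta^*_0=v(t,0)$, $|\theta^*|\le c_2$ and $|v(t,x)-u_{\theta^*}(x)|\le c|x|^p$ on $[-\pi,\pi]^d$. This fixes $c_2$.

The function $h_l=(v(t,\cdot)-u_{\theta^*})\cdot\nabla\psi_l$ has mean zero, by (A1) and because the cubes above avoid zero. By (9), $\int h_l^2\le cm^{-2p}$ and $\int h_l^4\le cm^{d-4p}$. Since $(b-A\theta^*)_l=G(h_l)$ and $m^d\le cn$,
$$\mathbf E|b-A\theta^*|^4\le cm^{-4p}.\tag{12}$$

*Fifth step: the smallest singular value $s$ of $A$.* By Lemma 2, the law of $A$ is within
$$cm^{2d+4}/\sqrt n\le c'm^{-4p}$$
in total variation of the law of a centered Gaussian matrix $\tilde A$. The rows of $\tilde A$ are independent, because they involve disjoint frequencies. By (10), the eigenvalues of their covariance matrices lie between two positive constants.

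Let $0<x\le1$, and take an $x^2$-net of the unit sphere of $\mathbb R^{D_0}$ with at most $(3/x^2)^{D_0}$ points. If the smallest singular value of $\tilde A$ is at most $x$, then either $\|\tilde A\|_{op}>1/x$ or $|\tilde A\theta|\le2x$ for some $\theta$ in the net. This has probability at most $cx^5+(3/x^2)^{D_0}(cx)^{K_0}\le c'x^5$. Thus $\mathbf P\{s\le x\}\le c(x^5+m^{-4p})$, and integration gives
$$\mathbf P\{s<m^{-p}\}\le cm^{-4p},\qquad\mathbf E\{s^{-4}1_{\{s\ge m^{-p}\}}\}\le c.\tag{13}$$

*Sixth step: conclusion.* The definition of $\hat\theta$ implies $|\hat A(\hat\theta-\theta^*)|\le2|\hat b-\hat A\theta^*|$. Since $\hat\theta$ and $\theta^*$ are bounded,
$$s|\hat\theta-\theta^*|\le2|b-A\theta^*|+c(|\hat b-b|+\|\hat A-A\|_{op}).$$
On $\{s<m^{-p}\}$ we use $|\hat\theta-\theta^*|\le2c_2$. On the complement we use the last display and the Cauchy–Schwarz inequality. By (11)–(13),
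$$\mathbf E|\hat\theta-\theta^*|^2\le cm^{-4p}+cm^{-2p}+cm^{2p+d+4}N^{-q^2/8}\le c'm^{-2p}.$$
The same bound holds at every point of the torus, which proves Theorem 2. □

**Proof of Corollary 1.** For $n\ge\max\{2,(\log N)^\gamma\}$, Theorem 2 gives the lower bound $c(\log N)^{-2p}$. For smaller $n$ apply Lemma 3. □

**Proof of Proposition 1.** (a) Under $v_\pm$ the tracers move with constant velocity. Before reduction modulo $2\pi$, a noisy track consists of three independent parts: its mean position, its least squares slope, and residuals whose law is known. The first two are the true position at the mean time of the block and the true velocity, each with Gaussian errors of variance at least $\sigma^2/\ell$. (A block with one frame has no slope.)

Hence each block can be simulated from one frame of Model I at its mean time, with $\sigma$ and $\tau$ both replaced by $\sigma/\sqrt\ell$. The proof of the lower bound uses only that there are at most $N+1$ frame times in $[0,1]$, so it applies unchanged.

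(b) Take $v_\pm$ as above, with $\kappa=\lceil K\sqrt{\log(nN)}\rceil$. The informative part of one record has density
$$\sum_l(\pm1)^l\lambda_l\,e^{il\kappa x_1-\sigma^2l^2\kappa^2/2}$$
relative to $dx\otimes\nu$. By (6), the two densities are at $L_2$ distance at most $ce^{-\sigma^2\kappa^2/2}$. The $n(N+1)$ records are independent, so for large $K$ the total variation distance is at most $1/2$. The two-point bound gives a risk of at least $c\kappa^{-2p}$. □
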